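# Compression and Parallelism Need Randomness: Lower Bounds for Non-smooth Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex Lipschitz objectives in dimension $d$, the known guarantees for EF21-P and MARINA-P require as much server-to-worker communication as the uncompressed subgradient method, and they do not improve with the number of workers. We prove that no deterministic method can repair either defect.

Let $\kappa=L_0R_0/\varepsilon$, where $L_0$ is the Lipschitz constant, $R_0$ the initial distance and $\varepsilon$ the accuracy. Suppose that the workers evaluate subgradients at polynomially many points determined by the server's messages. Whatever its compressors and stepsizes, and even with a free uplink, a deterministic method needs $\Omega(\kappa^2)$ rounds and $\Omega(d\kappa^2)$ downlink bits whenever $\kappa^2\le d/\log d$. For $\kappa\ge d$ it needs $\Omega(d\log\kappa/\log d)$ rounds and $d$ times as many bits. The first pair of bounds is tight up to constants, and the second up to factors polylogarithmic in $d$.

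The round bounds allow unlimited communication. They therefore determine, up to polylogarithmic factors, the deterministic parallel complexity of non-smooth convex optimization, a question that goes back to Nemirovski (1994). Earlier lower bounds showed that the subgradient method is optimal only for about $\sqrt d$ rounds. Randomized methods are polynomially better in both rounds and bits.

## 1 Introduction

A server and $n$ workers wish to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where the convex, possibly non-smooth function $f_i$ is accessible only to worker $i$.

**The Cost of the Downlink.** A worker must be told where to compute its next subgradient. The subgradient method (SM) sends $d$ numbers in each of $O(\kappa^2)$ rounds. EF21-P and MARINA-P (Gruntkowska et al., 2023, 2024) shorten these messages. The former broadcasts one compressed vector, and the latter sends a different one to each worker. Sokolov and Richtárik (2024) analyzed both on problem (1), with constant, decreasing and Polyak stepsizes. In their bounds the extra rounds cancel the saving per round, and the total remains $O(d\kappa^2)$.

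**Two Questions Left Open.** Sokolov and Richtárik regard this outcome for EF21-P with Top$K$ as a fundamental limitation, although they prove only upper bounds. They relate it to the limits of parallelism in non-smooth optimization, and they ask for bounds that improve with $n$. This leaves two questions.

1. Can any compression scheme reduce the total downlink cost?
2. Can many workers, querying different points, reduce the number of rounds or bits?

**The Role of Randomness.** We show that the answer to both questions depends on whether the method is randomized. Up to logarithmic factors, deterministic methods gain nothing, in any dimension and at any accuracy. Randomized methods gain polynomial factors. Sequential oracle complexity shows no such gap (Nemirovski and Yudin, 1983).

### 1.1 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(p,\rho)$ for the closed ball with center $p$ and radius $\rho$. The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides logarithms.

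**Assumption 1.** The function $f$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R_0$.

**Assumption 2.** Every $f_i$ is convex and $L_0$-Lipschitz on $\mathbb R^d$.

A point $\hat x$ is an $\varepsilon$-solution if $f(\hat x)-f(x^*)\le\varepsilon$. Throughout, $\kappa:=L_0R_0/\varepsilon$.

**Definition 1 (Server-driven method).** Round $t$ of a deterministic server-driven method has two steps.

1. The server sends each worker $i$ a message $s_i^t$, which is an arbitrary function of all earlier reports.
2. Worker $i$ computes a finite set of points from $s_i^1,\dots,s_i^t$ alone. It reports the value and the entire subdifferential of $f_i$ at each of them.

The server decides when to stop, and outputs an arbitrary function $\hat x$ of the reports. The method may depend on $d,n,x^0,L_0,R_0,\varepsilon$ and $f(x^*)$.

A randomized method is a mixture of deterministic ones, indexed by a seed known to all parties. It *uses $r$ random bits* if there are at most $2^r$ seeds.

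Messages are binary strings. We also allow real-valued messages and assign them infinite length. Let $b_t:=\max\{1,\max_i|s_i^t|\}$. We use the following costs, each taken in the worst case over instances and seeds:

- the number of rounds $T$;
- the downlink cost $B:=\sum_tb_t$, which is the number of bits per worker when the messages of each round have equal length;
- the largest number $q\ge1$ of points evaluated by one worker during the run;
- the *effective number of rounds* $M:=\sum_t\min\{1,b_t/d\}$, which satisfies $M\le\min\{T,B/d\}$.

Finally, put

$$Q:=\max\{d,\;2^{r+1}nq\},\qquad d_{\rm eff}:=\frac d{\ln Q}.$$

A deterministic method with $nq\le\mathrm{poly}(d)$ has $d_{\rm eff}=\Theta(d/\ln d)$, with constants depending on the degree of the polynomial.

### 1.2 Related work

**Parallel Non-smooth Optimization.** Nemirovski (1994) asked how far $n$ parallel oracles can reduce the sequential complexity $\Theta(d\ln(1/\varepsilon))$ of convex minimization on the cube. He proved a lower bound of order $(d/\ln(2nd))^{1/3}\ln(1/\varepsilon)$. Balkanski and Singer (2018) and Diakonikolas and Guzmán (2020) obtained related bounds for randomized methods.

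Bubeck et al. (2019) introduced a *wall function* and showed that SM is optimal for $\tilde\Theta(\sqrt d)$ rounds. For randomized methods this range cannot be extended: randomized smoothing needs $O(d^{1/4}\kappa)$ rounds (Duchi et al., 2012), and Bubeck et al. reach $\tilde O(d^{1/3}\kappa^{2/3})$. To our knowledge, no stronger lower bound was known for deterministic methods.

**Lower Bounds Under Compression.** Mayekar and Tyagi (2020) study the quantization of noisy subgradients. For exact subgradients, Islamov et al. (2025) prove that $\Omega(\kappa^2/\alpha)$ rounds are needed with $\alpha$-contractive uplink compressors, and Yang et al. (2026) attain this rate with bidirectional compression. That lower bound concerns zero-respecting methods and a compressor chosen by the adversary. In Definition 1 the method chooses its own encoding.

Basu, Jiang, Kerger and Molinaro (2025) prove a $\tilde\Omega(d^{8/7})$ bound for arbitrary one-bit questions about first-order information. Basu, Kerger and Molinaro (2025) obtain quadratic bounds for two specific kinds of question.

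**Local Steps.** If workers may choose points using their own subgradients, then $O(\kappa)$ communication rounds suffice (Lan et al., 2020), which matches the lower bound of Arjevani and Shamir (2015). Such methods lie outside Definition 1. SM, EF21-P and MARINA-P lie inside it.

**Deterministic Versus Randomized Methods.** Elekes (1986) and Bárány and Füredi (1987) showed that deterministic methods cannot approximate volume, by fitting a convex body to the queries actually made. Jordan et al. (2023) separate deterministic from randomized methods in non-smooth non-convex optimization. Our construction applies the idea of fitting the instance to the queries to Nemirovski's orthogonal directions and to a wall in the spirit of Bubeck et al.

**Table 1.** Bounds for methods that make polynomially many evaluations.

| Result | Methods | Rounds | Downlink bits |
|---|---|---|---|
| Sokolov and Richtárik (2024) | EF21-P with Top$K$ | $O(d\kappa^2/K)$ | $\tilde O(d\kappa^2)$ |
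| Bubeck et al. (2019) | randomized | $\tilde\Omega(\min\{\kappa^2,\sqrt d\})$ | – |
| Bubeck et al. (2019) | randomized | $\tilde O(d^{1/3}\kappa^{2/3})$ | – |
| **Corollary 1**, $\kappa^2\le d/\ln d$ | deterministic | $\Omega(\kappa^2)$ | $\Omega(d\kappa^2)$ |
| **Corollary 1**, $\kappa\ge d$ | deterministic | $\Omega(d\ln\kappa/\ln d)$ | $\Omega(d^2\ln\kappa/\ln d)$ |
| **Theorem 3** | randomized | $O(d\kappa)$ | $\tilde O(d\kappa)$ |

## 2 Contributions

- **The deterministic downlink complexity.** We prove that it is $\Theta(d\kappa^2)$ bits whenever $\kappa^2\le d_{\rm eff}$. The lower bound allows arbitrary encodings, arbitrary stepsize rules and a different message for every worker. It makes no span assumption.

- **The deterministic parallel complexity.** We extend the range in which SM is optimal from about $\sqrt d$ rounds to $d/\ln Q$ rounds. At high accuracy we prove $\Omega(d\ln\kappa/\ln Q)$, which raises the exponent of $d$ in Nemirovski's bound from $1/3$ to the optimal value $1$.

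- **Polynomial separations from randomized methods.** At $\kappa=\sqrt d$, deterministic methods need $\tilde\Omega(d)$ rounds and $\tilde\Omega(d^2)$ bits. One randomized method needs $\tilde O(d^{2/3})$ rounds, and another needs $\tilde O(d^{3/2})$ bits. For $\kappa^2\le d/\ln d$, a seed of $O(d/\kappa^2)$ bits gives no gain.

## 3 Deterministic Methods

Our main result bounds rounds and bits at once. Deterministic methods are the case $r=0$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge3000$ and $n\ge1$, and consider a server-driven method that uses $r$ random bits and has $Q\le e^{d/400}$. Then there is an instance satisfying Assumptions 1 and 2, with $f_1=\dots=f_n$ and $f(x^*)=0$, on which, for every seed,*

$$f(\hat x)-f(x^*)\ \ge\ \frac{c\,L_0R_0}{\sqrt{M+1}}\,\exp\Big(-\frac{CM}{d_{\rm eff}}\Big).\tag{2}$$

While $M\le d_{\rm eff}$, the right-hand side is, up to a constant, the error of $M$ sequential steps of SM. A round with $b$-bit messages is thus worth $O(\min\{1,b/d\})$ steps, however many workers take part.

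**Corollary 1.** *Suppose that a method as in Theorem 1 returns an $\varepsilon$-solution with positive probability on every instance, and that $\kappa$ exceeds a suitable absolute constant. Then*

$$\min\Big\{T,\frac Bd\Big\}=\Omega\Big(d_{\rm eff}\,\ln\Big(1+\frac{\kappa^2}{d_{\rm eff}}\Big)\Big).$$

*The right-hand side is $\Omega(\kappa^2)$ if $\kappa^2\le d_{\rm eff}$, and $\Omega(d\ln\kappa/\ln Q)$ if $\kappa\ge d$.*

Rounded versions of two classical methods nearly attain these bounds.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\kappa\ge2$. A deterministic method with one broadcast and one evaluation per worker in each round can find an $\varepsilon$-solution with either of the following costs.*

1. *(Subgradient method.) $T=O(\kappa^2)$ and $B=O(d\kappa^2)$.*
2. *(Centers of gravity.) $T=O(d\ln\kappa)$ and $B=O(d^2\ln(2d)\ln\kappa)$.*

Corollary 1 is therefore tight up to a constant for $\kappa^2\le d_{\rm eff}$. For every $\kappa$, it is tight up to a factor $O(\ln Q\ln d)$ in rounds and $O(\ln Q\ln^2d)$ in bits.

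**Remark 1 (EF21-P and MARINA-P).** The bounds apply to EF21-P with Top$K$ and finite-precision floats, and to MARINA-P with any deterministic schedule of coordinates and synchronizations. They continue to apply if momentum is added. Polyak stepsizes are covered, because the server receives function values and knows $f(x^*)$. Rand$K$ and Perm$K$ with fresh randomness in every round generally use too many random bits for the theorem to apply.

**Remark 2 (Parallel complexity).** With real-valued messages the server can name any points, so the bound on $T$ holds for every deterministic parallel algorithm. Nemirovski's class consists of the convex functions $[-1,1]^d\to[0,1]$. It contains our instances with $x^0=0$, $R_0=1$ and $L_0=1/(2\sqrt d)$. Hence it requires $\Omega(d\ln(1/\varepsilon)/\ln Q)$ rounds for $\varepsilon\le d^{-2}$.

**Remark 3 (One-bit oracles).** Consider a deterministic algorithm that asks $B$ arbitrary yes-or-no questions about the oracle answers at its query points. It is a server-driven method with $n=1$ and $q\le B$: the server answers the questions and the worker runs the algorithm. Thus $B=\Omega(d^2)$ for $\kappa\ge d$.

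### 3.1 Why the Bound Reaches $d$ Rounds

The classical hard function is $\max_k\langle u_k,x\rangle$, with $u_k$ orthogonal to all earlier queries. Once there are more than $d$ queries, $u_k$ can only be nearly orthogonal to them, with correlation $\eta\approx\sqrt{\ln Q/d}$. This error can be hidden behind a conical wall whose slope shrinks by a factor of about $1+\eta$ per round. The wall then lasts for $1/\eta\approx\sqrt{d/\ln Q}$ rounds.

Against a deterministic method, only the tangent planes of the wall at the actual queries are needed. Each of them can be tilted separately, about its own point of tangency. The tilt is then orthogonal to the slope, so the loss per round is only $\sqrt{1+\eta^2}$. The wall now lasts for $1/\eta^2\approx d/\ln Q$ rounds.

Moreover, the tilt only has to be close to $u_k$. By concentration of measure, a suitable tilt exists except with probability $e^{-\Omega(d)}$. A single $u_k$ therefore serves every point that the server could name with $d/1000$ further bits, and this gives the bound on $B$.

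## 4 Randomized Methods

For rounds, the separation follows from Corollary 1 and the upper bounds cited in Section 1.2. For bits, we give a simple method assembled from known tools: Gaussian smoothing and accelerated random search (Nesterov and Spokoiny, 2017). Its analysis uses the trace of the Hessian, as in Yue et al. (2023). We make no claim that it is optimal.

Rescale so that $L_0=R_0=1$, and set

$$\delta=\frac{\varepsilon}{3\sqrt d},\quad \Lambda=\frac{3d}\varepsilon,\quad T=\Big\lceil\frac{15d}\varepsilon\Big\rceil,\quad J=dT,\quad A_t=\frac{t^2}{48d\Lambda},\quad a_t=A_{t+1}-A_t.$$

**Algorithm 1.** All parties start from $z^0=x^0$. For $t=0,\dots,T-1$:

1. All parties set $y^t=(A_tx^t+a_tz^t)/A_{t+1}$ and draw fresh, independent, shared vectors $\xi,\xi_1,\dots,\xi_J\sim\mathcal N(0,I)$.
2. The workers report subgradients at the points $y^t+\delta\xi_j$. The server averages all of them into $\hat g$.
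3. The server rounds $\langle\hat g,\xi\rangle/\|\xi\|\in[-1,1]$ without bias to a neighboring multiple $s$ of $1/J$, and broadcasts $s$.
4. All parties set $v=s\|\xi\|\xi$, $\;x^{t+1}=y^t-v/(4\Lambda)$ and $z^{t+1}=z^t-a_tv$.

The output is $x^T$.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\kappa\ge2$. For every $n$, Algorithm 1 satisfies $\mathbb E f(x^T)-f(x^*)\le\varepsilon$, with $B=O(d\kappa\ln(d\kappa))$ and $q=O(d^3\kappa^2)$.*

Take $n\le\mathrm{poly}(d)$ and $\kappa^2\le d/\ln d$. A deterministic method with the same number of evaluations needs $\Omega(d\kappa^2)$ bits, so randomness saves a factor $\tilde\Omega(\kappa)$.

## 5 Conclusion and Future Directions

For deterministic server-driven methods, the limitation suggested by Sokolov and Richtárik (2024) is real. Neither compression nor additional workers improve on the classical sequential methods by more than logarithmic factors. Randomized methods are not subject to it.

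Two questions remain. The first is to close the logarithmic gaps for $\kappa^2>d_{\rm eff}$. The second concerns the cost measure: $B$ charges each round for its longest message, and we do not know whether heterogeneous instances force the same cost on the average worker.

## References

- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- E. Balkanski, Y. Singer. Parallelization does not accelerate convex optimization: adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880, 2018.
- I. Bárány, Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.* 2, 1987.
- A. Basu, H. Jiang, P. Kerger, M. Molinaro. Information complexity of mixed-integer convex optimization. *Math. Program.*, 2025.
- A. Basu, P. Kerger, M. Molinaro. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082, 2025.
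- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR* 21, 2020.
- J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22, 2012.
- G. Elekes. A geometric inequality and the complexity of computing volume. *Discrete Comput. Geom.* 1, 1986.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.
- K. Gruntkowska, A. Tyurin, P. Richtárik. EF21-P and friends: improved theoretical communication complexity for distributed optimization with bidirectional compression. *ICML*, 2023.
- K. Gruntkowska, A. Tyurin, P. Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. *NeurIPS*, 2024.
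- R. Islamov, Y. As, I. Fatkhullin. Safe-EF: error feedback for nonsmooth constrained optimization. *ICML*, 2025.
- M. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.
- R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13, 1995.
- G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.* 180, 2020.
- J. Matoušek. *Lectures on Discrete Geometry.* Springer, 2002.
- P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. *ISIT*, 2020.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17, 2017.
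- P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.* 37, 1988.
- I. Sokolov, P. Richtárik. MARINA-P: superior performance in non-smooth federated optimization with adaptive stepsizes. arXiv:2412.17082, 2024.
- S. Yang, D.-Y. Li, L. Zhang. Distributed online convex optimization with compressed communication: optimal regret and applications. arXiv:2604.09276, 2026.
- P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.

# APPENDIX

## A Basic Facts and Inequalities

Let $u$ be uniform on the unit sphere of a $D$-dimensional subspace of $\mathbb R^d$.

**Linear functionals.** For $a\in\mathbb R^d$ and $t>0$,

$$\mathbb E\,e^{\langle a,u\rangle}\le e^{\|a\|^2/(2D)},\qquad \mathbb P\big(\langle a,u\rangle>t\|a\|\big)\le e^{-Dt^2/2}.\tag{3}$$

The first inequality holds because the even moments of $\langle a,u\rangle$ are at most those of $\mathcal N(0,\|a\|^2/D)$. The second is the resulting Chernoff bound.

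**Concentration of measure** (Matoušek, 2002, Chapter 14). If a closed subset $\mathcal A$ of the sphere has measure at least $1/2$, then

$$\mathbb P\big(\operatorname{dist}(u,\mathcal A)>t\big)\le2e^{-Dt^2/4}.\tag{4}$$

**Centroids.** Let $\mathcal K\subset\mathbb R^d$ be a convex body with centroid $0$. Each side of a hyperplane through $0$ contains at least a fraction $1/e$ of its volume (Grünbaum, 1960). After a linear change of coordinates, $\mathbb B(0,1)\subseteq\mathcal K\subseteq\mathbb B(0,d)$ (Kannan et al., 1995).

## B Missing Proofs for Deterministic Methods

We first analyze a game that involves no communication.

**Definition 2 (List game).** A deterministic player acts in $N$ phases. At the start of each phase it announces a list $\mathcal L\subset\mathbb R^d$ of at most $e^{d/200}$ points. It then queries points of $\mathcal L$ adaptively, receiving the value and the subdifferential at each. It makes at most $Q$ queries over all phases.

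Lemma 1 constructs one tilted plane. Lemma 2 uses these planes to survive a stage of up to $d/2$ phases, and Lemma 3 chains the stages together. We then reduce server-driven methods to the game. In the three lemmas,

$$d\ge3000,\qquad d\le Q\le e^{d/400},\qquad \eta^2:=\frac{4\ln(2Q)}d.$$

**Lemma 1 (Key bound).** *Let $E\subseteq\mathbb R^d$ be a subspace of dimension $D\ge d/2$, let $a\in E$ be a unit vector, and let $Z\subset E$ have at most $Q$ points. Let $u$ be uniform on the unit sphere of $E$. Outside an event of probability at most $3e^{-d/120}$, there is $g\in E$ with*

$$\langle g,a\rangle=1,\qquad\|g\|^2\le2,\qquad\langle g,u\rangle\ge\tfrac12,\qquad\langle g,z\rangle\le\sqrt{1+\eta^2}\,\|z\|\quad\text{for all }z\in Z.\tag{5}$$

*Proof.* For $z\in Z$ put $z'=z-\langle z,a\rangle a$. Let $\mathcal A$ be the set of unit vectors $y\in E$ such that $\langle y,z'\rangle\le\eta\|z'\|$ for all $z\in Z$. By (3), the complement of $\mathcal A$ has measure at most $Qe^{-d\eta^2/4}=1/2$.

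By (3) and (4), outside an event of probability $2e^{-D/16}+e^{-9D/512}\le3e^{-d/120}$, we have $\langle a,u\rangle\ge-3/16$ and there is $y\in\mathcal A$ with $\|y-u\|\le1/2$. Define

$$g=a+\big(y-\langle y,a\rangle a\big).$$

The two summands are orthogonal, so $\langle g,a\rangle=1$ and $\|g\|^2\le2$. Since $\langle y,u\rangle\ge7/8$ and $0\le1-\langle y,a\rangle\le2$,

$$\langle g,u\rangle=\langle y,u\rangle+(1-\langle y,a\rangle)\langle a,u\rangle\ge\tfrac78-\tfrac38=\tfrac12.$$

For $z\in Z$ we have $\langle a,z\rangle^2+\|z'\|^2=\|z\|^2$, so the Cauchy–Schwarz inequality gives

$$\langle g,z\rangle=\langle a,z\rangle+\langle y,z'\rangle\le\langle a,z\rangle+\eta\|z'\|\le\sqrt{1+\eta^2}\,\|z\|.\qquad\blacksquare$$

The adversary keeps a convex function $F$, initially $F\equiv0$, and answers every query according to the current $F$. To *commit* a convex function $\ell$ is to replace $F$ by $\max\{F,\ell\}$. A commitment is *safe* if $\ell(z)<F(z)$ at every query $z$ already answered. By continuity, a safe commitment leaves $F$ unchanged near those queries, so all earlier answers remain correct.

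We say that the adversary is in *state* $(p,\rho,\sigma)$ if

$$F=0\ \text{ on }\mathbb B(p,\rho),\qquad F(z)>\sigma\big(\rho+\|z-p\|\big)\ \text{ at every answered query }z.\tag{6}$$

**Lemma 2 (Stage lemma).** *Let $m$ be an integer with $1\le m\le d/2$, let $1\le H\le d/(64\ln(2Q))$, and put*

$$\Gamma:=\frac{e^{-2m/H}}{32\sqrt H}.$$

*From state $(p,\rho,\sigma)$, the adversary can play $m$ phases, making finitely many safe commitments of $2\sigma$-Lipschitz functions, so that afterwards:*

1. *every answered query satisfies $F(z)>\Gamma\sigma\rho$;*
2. *the adversary is in a state $(p',\Gamma\rho,\Gamma\sigma/3)$ with $\mathbb B(p',\Gamma\rho)\subseteq\mathbb B(p,\rho)$.*

*Proof.* Replacing $F(x)$ by $F(p+\rho x)/(\sigma\rho)$, we may assume that $p=0$ and $\rho=\sigma=1$. Put $\theta=e^{-1/H}$ and $\lambda=8\ln(2Q)$. Since $\eta^2\le1/(16H)$,

$$\theta\sqrt{1+\eta^2}\le1,\qquad\sum_{j\ge1}\theta^{2j}=\frac1{e^{2/H}-1}\le\frac H2.\tag{7}$$

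The adversary first commits $\|x\|-1$, which is safe by (6).

During the stage it chooses orthonormal vectors $u_1,\dots,u_m$. Let $P_k$ be the orthogonal projector onto $E_k:=\{u_1,\dots,u_{k-1}\}^\perp$, and note that $\dim E_k\ge d/2$. Every function committed in phase $k$ will be an affine *piece* $\gamma+\theta^k\langle g,x\rangle$ with $g\in E_k$ and $\|g\|^2\le2$.

We control the effect of later directions on a piece by the method of conditional expectations (Raghavan, 1988). A piece receives weight $1$ when it is committed. When $u_j$ is chosen, the weight of each piece from a phase $k<j$ of this stage is multiplied by

$$\exp\Big(-\lambda\theta^{j-k}\langle g,u_j\rangle-\frac{2\lambda^2}d\theta^{2(j-k)}\Big).\tag{8}$$

By (3), this factor has expectation at most $1$ when $u_j$ is uniform on the sphere of $E_j$.

**Step 1: choosing $u_k$.** Let $\mathcal L$ be the list announced in phase $k$. For $w\in\mathcal L$, choose a unit vector $a_w\in E_k$ with $P_kw=\|P_kw\|a_w$. Let $Z$ consist of the points $P_kz$, where $z$ ranges over all queries answered so far.

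Draw $u_k$ uniformly from the sphere of $E_k$. By a union bound, the conclusion of Lemma 1 holds for all the vectors $a_w$ outside an event of probability at most

$$3e^{d/200-d/120}=3e^{-d/300}<\frac1{d+1},$$

where we used $d\ge3000$. By Markov's inequality, the total weight grows by a factor of more than $1+1/d$ with probability at most $d/(d+1)$. Some $u_k$ therefore avoids both events. Fix such a $u_k$, together with vectors $g_w$ satisfying (5).

**Step 2: answering the queries.** For $w\in\mathcal L$ define the candidate piece

$$\ell_w(x)=\gamma_w+\theta^k\langle g_w,x\rangle,\qquad \Big(2-\frac km\Big)\Gamma<\gamma_w<\Big(2-\frac{k-1}m\Big)\Gamma.$$

Choose the offsets so that the candidates take pairwise distinct values at each point of $\mathcal L$. This is possible because it excludes only finitely many hyperplanes of offset vectors. All offsets lie in $(\Gamma,2\Gamma)$, and they strictly decrease from one phase to the next.

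When $z\in\mathcal L$ is queried, the adversary commits the candidate that is largest at $z$, unless it is already committed, and then answers. From then on,

$$F(z)\ge\ell_z(z)=\gamma_z+\theta^k\|P_kz\|>\Gamma.\tag{9}$$

Queries from before the stage have $F(z)>1$. This proves claim 1.

**Step 3: the commitments are safe.** Let $\ell_w$ be newly committed in phase $k$, and let $z$ be a query already answered.

Suppose that $z$ was answered in phase $k$. The unique largest candidate at $z$ is then already committed, so it differs from $\ell_w$. Hence $\ell_w(z)<F(z)$.

Suppose instead that $z$ was answered before phase $k$. Since $g_w\in E_k$, (5) and (7) give

$$\ell_w(z)\le\gamma_w+\theta^{k-1}\|P_kz\|.$$

If $z$ precedes the stage, the right-hand side is less than $1+\|z\|<F(z)$. If $z$ belongs to a phase $j<k$ of the stage, the right-hand side is less than $\gamma_z+\theta^j\|P_jz\|$, because $\gamma_w<\gamma_z$ and $E_k\subseteq E_j$. By (9), this is at most $F(z)$.

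**Step 4: all committed pieces are negative at one point.** At most $Q$ pieces are committed, so the final total weight is at most $Q(1+1/d)^m\le2Q$. In particular, each weight is at most $2Q$. For a piece $\ell=\gamma+\theta^k\langle g,\cdot\rangle$ from phase $k$, (7) and (8) now give

$$\sum_{j=k+1}^m\theta^{j-k}\langle g,u_j\rangle\ge-\frac{\ln(2Q)}\lambda-\frac{\lambda H}d\ge-\frac14.$$

Define

$$p'=-\frac1{2\sqrt H}\sum_{j=1}^m\theta^ju_j.$$

By (7), $\|p'\|\le1/2$. The vector $g$ is orthogonal to $u_1,\dots,u_{k-1}$ and satisfies $\langle g,u_k\rangle\ge1/2$. Therefore

$$\ell(p')\le2\Gamma-\frac{\theta^{2k}}{2\sqrt H}\Big(\frac12-\frac14\Big)\le2\Gamma-\frac{\theta^{2m}}{8\sqrt H}=-2\Gamma.$$

**Step 5: the new state.** The pieces are $2$-Lipschitz, so they are nonpositive on $\mathbb B(p',\Gamma)$. Since $\Gamma\le1/32$, this ball lies in $\mathbb B(0,1)$, where the old $F$ vanishes and $\|x\|-1\le0$. Thus $F=0$ on $\mathbb B(p',\Gamma)$.

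Every answered query satisfies both $F(z)>\Gamma$ and $F(z)\ge\|z\|-1$. Hence

$$\Gamma+\|z-p'\|\le2+(\|z\|-1)<\frac{2F(z)}\Gamma+F(z)\le\frac{3F(z)}\Gamma,$$

which proves claim 2. $\blacksquare$

**Lemma 3 (Value of the list game).** *For every player there is a convex $L_0$-Lipschitz function $f\ge0$ that vanishes at some point of $\mathbb B(x^0,R_0)$, such that every query $z$ made against $f$ satisfies*

$$f(z)\ge\frac{L_0R_0}{480\sqrt N}\,Q^{-1033N/d}.$$

*Proof.* Put

$$m=\min\{N,\lfloor d/2\rfloor\},\qquad H=\min\Big\{N,\frac d{64\ln(2Q)}\Big\},\qquad S=\lceil N/m\rceil.$$

The bound on $Q$ ensures that $H\ge1$. Start in state $(x^0,R_0,L_0/2)$ and apply Lemma 2 a total of $S$ times, adding empty phases if needed. Let $f$ be the final $F$.

This function is convex, nonnegative and $L_0$-Lipschitz, and it vanishes on the last ball. All commitments were safe, so every answer is correct for $f$. The player is deterministic, so this play is exactly its play against $f$. Claim 1 for the last stage shows that every query satisfies

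$$f(z)>\frac{L_0R_0}2\,\Gamma\,\Big(\frac{\Gamma^2}3\Big)^{S-1}.$$

Since $m/H\le1+128(m/d)\ln Q$, we have $\Gamma\ge Q^{-256m/d}/(240\sqrt H)$. We use this in two ways:

- From $m,H\le N$ we get $\Gamma\ge Q^{-256N/d}/(240\sqrt N)$.
- From $m\le d/2$, $H\le Q$ and $3\cdot240^2\le Q^2$ we get $\Gamma^2/3\ge Q^{-259}$.

Finally, $S-1\le3N/d$, because either $S=1$ or $m\ge d/3$. Multiplying these bounds proves the lemma. $\blacksquare$

### B.1 Proof of Theorem 1

We build a player that simulates the method on $f_1=\dots=f_n=f$ for all seeds, with the declared optimal value $0$. The player halts any run that is about to exceed the budget $M$ or $q$.

Divide the rounds of each run into consecutive *blocks*. A block consists of an opening round, followed by as many further rounds as possible subject to their values $b_t$ summing to at most $d/1000$.

Consider a block other than the last. Its non-opening rounds, together with the next opening round, have $\sum b_t>d/1000$. They therefore contribute more than $1/1000$ to $\sum_t\min\{1,b_t/d\}$. These groups of rounds are disjoint, so a run has at most $\lfloor1000M\rfloor+1$ blocks.

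In phase $k$, the player simulates block $k$ of every run. The messages of the opening round depend only on earlier answers, so the player knows them before it announces its list.

The further messages to one worker within the block form a sequence of binary strings with $\sum_l\max\{1,|s_l|\}\le d/1000$. Writing a separator after each string encodes this sequence as a ternary word of length at most $d/500$. Hence there are at most $\frac32\cdot3^{d/500}$ such sequences, including the empty one.

For each seed, worker and sequence, the player lists the set of points that the worker would compute after that continuation. It omits sets of more than $q$ points, which are never evaluated. The list contains every point evaluated in the phase, and its size is at most

$$\tfrac32\cdot2^rnq\cdot3^{d/500}\le Q\cdot3^{d/500}\le e^{d/200}.$$

In one last phase the player lists and queries the outputs of all runs. In total it uses $N=\lfloor1000M\rfloor+2$ phases and at most $2^r(nq+1)\le Q$ queries.

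Let $f$ be given by Lemma 3. It defines a valid instance with optimal value $0$, so the budgets hold and no run is halted. Every output therefore obeys the bound of Lemma 3. Since $N\le1000(M+1)$ and $d_{\rm eff}\ge400$, this gives (2). $\blacksquare$

### B.2 Proof of Corollary 1

On the instance of Theorem 1, some seed returns an $\varepsilon$-solution. Put $\mu=M/d_{\rm eff}$. Then (2) gives $(M+1)e^{2C\mu}\ge c^2\kappa^2$. For $\kappa$ above a suitable absolute constant this forces $M\ge1$, and hence $2\mu e^{2C\mu}\ge c^2\kappa^2/d_{\rm eff}$. Consequently,

$$1+\frac{\kappa^2}{d_{\rm eff}}\le\Big(1+\frac{2\mu}{c^2}\Big)e^{2C\mu}\le e^{(2C+2/c^2)\mu}.$$

Take logarithms and use $M\le\min\{T,B/d\}$. The two special cases follow from $\ln(1+y)\ge y/2$ on $[0,1]$, and from $\kappa^2/d_{\rm eff}\ge\kappa$ when $\kappa\ge d$. $\blacksquare$

### B.3 Proof of Theorem 2

Rescale so that $L_0=R_0=1$. All workers evaluate at a common point $w^t$, and the server averages their subgradients into $g^t\in\partial f(w^t)$.

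**1. (Subgradient method.)** Let $T=\lceil3/\varepsilon^2\rceil$, $\gamma=1/\sqrt{3T}$ and $w^0=x^0$. Fix a $\gamma$-net of $\mathbb B(0,2\gamma)$ with at most $5^d$ points. The server sets $x^{t+1}=x^t-\gamma g^t$ and uses $3d$ bits to send the net point nearest to $x^{t+1}-w^t$. The workers add this point to $w^t$.

By induction, $\|x^t-w^t\|\le\gamma$. Hence $f(w^t)-f(x^*)\le\langle g^t,x^t-x^*\rangle+\gamma$. Telescoping $\|x^t-x^*\|^2$ shows that the average of the $w^t$ has error at most $\frac1{2\gamma T}+\frac{3\gamma}2\le\varepsilon$.

**2. (Centers of gravity.)** All parties keep a convex body $\mathcal K_t$, starting from $\mathcal K_0=\mathbb B(x^0,1)$, and $w^t$ is its centroid. If $g^t=0$, the server outputs $w^t$. Otherwise, use coordinates in which $w^t=0$ and $\mathbb B(0,1)\subseteq\mathcal K_t\subseteq\mathbb B(0,d)$. With $O(d\ln(2d))$ bits, the server sends a unit vector $\tilde g$ within distance $1/(2d^2)$ of the normalized subgradient in these coordinates. All parties discard the points with $\langle\tilde g,x\rangle>1/(2d)$.

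Every discarded point has positive inner product with the subgradient, so it satisfies $f(x)>f(w^t)$. The discarded set contains

$$\Big(1-\frac1{2d}\Big)\big(\mathcal K_t\cap\{\langle\tilde g,x\rangle>0\}\big)+\frac{\tilde g}{2d},$$

so it has at least a fraction $1/(2e)$ of the volume.

After $O(d\ln\kappa)$ rounds, the remaining volume is smaller than that of $(1-\frac\varepsilon2)x^*+\frac\varepsilon2\mathcal K_0$. This subset of $\mathcal K_0$ consists of $\varepsilon$-solutions, and one of its points must have been discarded. The best $w^t$ is therefore an $\varepsilon$-solution. $\blacksquare$

## C Missing Proofs for Randomized Methods

### C.1 Proof of Theorem 3

**Smoothing.** Let $h(x)=\mathbb Ef(x+\delta\xi)$ with $\xi\sim\mathcal N(0,I)$. The function $h$ is smooth and convex, and $f\le h\le f+\varepsilon/3$. Gaussian integration by parts gives

$$\operatorname{tr}\nabla^2h(x)=\delta^{-1}\,\mathbb E\langle\nabla f(x+\delta\xi),\xi\rangle\le\sqrt d/\delta=\Lambda.$$

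Since $\nabla^2h\succeq0$, the function $h$ is $\Lambda$-smooth. For an orthogonal projector $P$, the derivative of $\mathbb Eh(x+\beta P\xi)$ with respect to $\beta^2$ equals $\frac12\mathbb E\operatorname{tr}\big(P\nabla^2h(x+\beta P\xi)\big)\le\Lambda/2$. Thus

$$\mathbb Eh(x+\beta P\xi)\le h(x)+\Lambda\beta^2/2.\tag{10}$$

**One step.** Condition on the history before step $t$. Put $g=\nabla h(y^t)$, $\bar v=\langle g,\xi\rangle\xi$ and $\tau=1/(4\Lambda)$. Sampling and rounding are unbiased, so $\mathbb E[v\mid\xi]=\bar v$ and $\mathbb Ev=g$. Given $\xi$, the variance of $s$ is at most $2/J$. With $\nu:=6d^2/J$, we obtain

$$\mathbb E\|v-\bar v\|^2\le\frac2J\,\mathbb E\|\xi\|^4\le\nu,\qquad\mathbb E\|v\|^2\le3d\|g\|^2+\nu.$$

Write $\bar v=\zeta^2g+\zeta\|g\|P\xi$, where $P$ projects onto $g^\perp$ and $\zeta\sim\mathcal N(0,1)$ is independent of $P\xi$. Applying (10) given $\zeta$, and then smoothness, gives

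$$\mathbb Eh(y^t-\tau\bar v)\le h(y^t)-\tau\|g\|^2+\frac{\Lambda\tau^2}2\|g\|^2\,\mathbb E(\zeta^4+\zeta^2)=h(y^t)-\frac{\|g\|^2}{8\Lambda}.$$

By smoothness, replacing $\bar v$ with $v$ adds at most $\nu/(32\Lambda)$ to this expectation.

**Lyapunov function.** Let $V^t=A_t(h(x^t)-h(x^*))+\frac12\|z^t-x^*\|^2$. Convexity and the definition of $y^t$ give

$$A_{t+1}h(y^t)\le A_th(x^t)+a_th(x^*)+a_t\langle g,z^t-x^*\rangle.$$

Combining these inequalities and using $a_t^2\le A_{t+1}/(12d\Lambda)$, we get

$$\mathbb EV^{t+1}\le V^t+\Big(\frac{3da_t^2}2-\frac{A_{t+1}}{8\Lambda}\Big)\|g\|^2+\Big(\frac{a_t^2}2+\frac{A_{t+1}}{32\Lambda}\Big)\nu\le V^t+\frac{A_T\nu}{8\Lambda}.$$

Summing over $t$ and dividing by $A_T$ yields

$$\mathbb Ef(x^T)-f(x^*)\le\frac\varepsilon3+\frac{24d\Lambda}{T^2}+\frac{T\nu}{8\Lambda}\le\frac\varepsilon3+\frac\varepsilon3+\frac\varepsilon4\le\varepsilon.$$

Each round uses $\lceil\log_2(2J+1)\rceil$ bits and $J$ evaluations per worker, which gives the stated bounds on $B$ and $q$. $\blacksquare$
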